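# Counting the interfering code books that beat the fixed-composition random coding converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of randomized fixed-composition codes on a finite-alphabet interference channel describes the average code book. We count the exceptions. Let user X keep its randomized code, and let the rates satisfy $I(X;Z)<R_x<I(X;Z|Y)$ and $R_x+R_y>I(X,Y;Z)$, so that decoder X fails on average. The fraction of the code books of user Y under which decoder X succeeds with probability at least $p\in(0,1)$ is $2^{-n2^{nR_y}(pF+o(1))}$, where $F$ is a single-letter Wyner–Ziv function. If all transition probabilities to decoder X are positive, then in almost all of these code books a fraction of nearly $p$ of the codewords has Han–Kobayashi superposition structure. Both results hold for pairs of code books when $R_x>R_y$. We also find the amount of expurgation that makes a random interfering code book good for decoder X. Under a degradedness condition and strict feasibility, we count the code books that are good for both decoders.

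## I. Introduction

In [1], Chang determined the capacity region of randomized fixed-composition codes for the discrete interference channel $W_{Z|XY}$, $\tilde W_{\tilde Z|XY}$. Each encoder draws its codewords independently and uniformly from a type class, of composition $P_X$ or $P_Y$. Up to the boundary, the average error probability of decoder X vanishes exactly on

$$\{R_x<I(X;Z)\}\ \cup\ \{R_x<I(X;Z|Y),\ R_x+R_y<I(X,Y;Z)\}.\tag{1}$$

Chang notes that his converse leaves room for individual good code books, and he asks for a better understanding of code book geometry. This suggests a question. *Outside (1), how many code books are good, and what does a random code book look like when it is conditioned on being good?*

Later work has mostly studied ensemble averages. Bandemer, El Gamal and Kim [2] extended the region to networks and to superposition ensembles, which include the Han–Kobayashi ensemble [3]. Error exponents are studied in [4], [5]. Liu and Goldsmith [6] showed that superposition achieves capacity on a class of Z-interference channels, which does not say what other good codes look like. The closest counting result we know is that of Tamir, Merhav, Weinberger and Guillén i Fàbregas [7]. They showed that point-to-point code books with an unusually large error exponent are doubly exponentially rare, and bounded the iterated logarithm of their probability.

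In this paper we count the code books of the interferer Y while X keeps its randomized code. We work in Regions III and IV of [1]:

$$I(X;Z)<R_x<I(X;Z|Y),\qquad R_x+R_y>I(X,Y;Z).\tag{2}$$

At these rates decoder X fails, although it would succeed if it knew the interfering codeword. For every finite channel, we find the logarithm of the fraction of good code books, including its leading constant. The count is then developed in three directions.

- **Shape.** If $W$ is strictly positive, almost every good code book is approximately a superposition code with a nearly optimal test channel. The ensemble has no clouds, but conditioning on success creates them.
- **Expurgation.** Y can beat the converse at decoder X by drawing extra codewords and discarding some. We find the exact excess rate required.
- **The second decoder.** If Y interferes weakly, in a degradedness sense, and the rates are strictly feasible, the count for both decoders also has a single-letter form.

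The converse shows that a few sets, called containers, capture all good code books. This strategy comes from combinatorics [8], [9]. Our containers are built from the Verdú–Han bound [10], the sampling argument of channel resolvability [11], and the blowing-up lemma [12]. Their size is bounded by the Wyner–Ziv argument [13], in the form used for testing against conditional independence [14]. The shape theorem requires a stability version of that bound. Its proof uses random erasures, as in the pinning arguments of [15], [16], to extract an approximate common part in the sense of Gács and Körner [17].

Section II gives the definitions and main results, which are proved in Sections III and IV. Section V treats expurgation and the second decoder. Two technical lemmas are proved in the appendix.

## II. Good code books, their number and their shape

### A. Code books and test channels

Logarithms are to base 2. The compositions $P_X,P_Y$ are rational and have full support, and $n$ runs over the lengths for which their type classes $\mathcal T_X,\mathcal T_Y$ are nonempty. Single-letter quantities refer to independent $X\sim P_X$ and $Y\sim P_Y$. Put $M_x=2^{nR_x}$ and $M=2^{nR_y}$, ignoring rounding. **We assume (2) throughout**, so that

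$$\rho:=I(X,Y;Z)-R_x\quad\text{satisfies}\quad 0<\rho<R_y .$$

**Definition 1 (correct decoding probability).** For code books $c_X\in\mathcal T_X^{M_x}$ and $c\in\mathcal T_Y^{M}$, let $s(c_X,c)$ be the probability that the optimal decoder X is correct. The messages are uniform, and the decoder knows both code books. Let $C_X$ and $C$ be independent, uniformly distributed code books, and put $s(c)=\mathbb E\,s(C_X,c)$. Define $\tilde s(c_X,c)$ and $\tilde s(c)$ likewise for decoder Y.

Codewords are always counted with multiplicity.

**Definition 2 (test channel).** A test channel is a finite random variable $U$ generated from $Y$ alone. Put

$$F(R)=\inf\{I(U;Y|Z):\ I(X;Z|U)\ge R\},\qquad F=F(R_x).$$

Note that $I(U;Y|Z)=I(U;Y)-I(U;Z)$. Choosing between two test channels at random, and recording the choice in $U$, averages both the objective and the constraint. So $F(\cdot)$ is convex and nondecreasing. It is finite for $R\le I(X;Z|Y)$, and hence continuous at $R_x$. Since $I(U;Y|Z)\ge I(U;X|Z)=I(X;Z|U)-I(X;Z)$, we have

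$$F\ge R_x-I(X;Z)>0 .$$

### B. The number of good code books

**Theorem 1.** *Under (2), for every $p\in(0,1)$,*

$$\lim_{n\to\infty}-\frac1{nM}\log\Pr\{s(C)\ge p\}=pF .$$

Inside (1) this probability tends to one, by [1]. The normalized exponent therefore jumps from $0$ to $pF$ across the sum-rate face, and it stays constant as $R_y$ grows further.

### C. The shape of good code books

Let $Q$ be a joint type on $\mathcal U\times\mathcal Y$ with marginal $P_Y$. The *$Q$-cloud* with center $\mathbf u\in\mathcal U^n$ is the set $\mathcal T_Q(\mathbf u)$ of all $\mathbf y$ such that $(\mathbf u,\mathbf y)$ has type $Q$.

**Definition 3 (superposition set).** The type $Q$ is *$\eta$-optimal* if

$$I_Q(X;Z|U)\ge R_x-\eta\quad\text{and}\quad I_Q(U;Y|Z)\le F+\eta .$$

An *$\eta$-superposition set over $\mathcal U$* is a union of clouds of $\eta$-optimal types, with at most $2^{n(I_Q(U;Z)+\eta)}$ clouds of each type $Q$.

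The centers play the role of the Han–Kobayashi common message. For an $\eta$-optimal type, $I_Q(U;Z)=I_Q(X,U;Z)-I_Q(X;Z|U)\le\rho+\eta$. So for small $\eta$ there are exponentially fewer centers than codewords.

**Theorem 2.** *Assume (2), and that $W(z|x,y)>0$ for all $x,y,z$. For all $0<\eta<p<1$ there are a finite set $\mathcal U$ and $\gamma>0$ such that the following holds for large $n$. Conditioned on $s(C)\ge p$, with probability at least $1-2^{-\gamma nM}$, some $\eta$-superposition set over $\mathcal U$ contains at least $(p-\eta)M$ codewords of $C$.*

### D. Pairs of code books

Call $W$ *additive* if $Z=X+N$ in a finite abelian group, where $N$ is the output of a channel with input $Y$.

**Corollary 1.** *Suppose that $R_x>R_y$, or that $W$ is additive and $P_X$ is uniform on the group. Then Theorems 1 and 2 hold, under their respective assumptions, with $s(C_X,C)$ in place of $s(C)$.*

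## III. Proof of Theorem 1

All $o(\cdot)$ terms are uniform over code books, codewords and distributions on $\mathcal T_Y$.

### A. Achievability

Fix a test channel with $I(X;Z|U)>R_x$, and joint types $Q\to P_{UY}$ with marginal $P_Y$ and the same support as $P_{UY}$. Draw $N_u=\lceil2^{nI(U;Z)}\rceil$ centers independently and uniformly from the type class of $Q_U$. Generate a word $Y^n$ by choosing a uniform index $k$ and then a uniform element of $\mathcal T_Q(\mathbf u_k)$. Let $\mu$ be the law of $Y^n$ given the centers.

**Lemma 1.**

(a) *$\mathbb E H(\mu)\ge n[H(Y)-I(U;Y|Z)]-o(n)$.*

(b) *Against the interference $Y^n$, a decoder X that uses only $C_X$ and the centers has average error probability $e_n\to0$.*

(c) *There is $A^*\subseteq\mathcal T_Y$ with $|A^*|\ge2^{-nI(U;Y|Z)-o(n)}|\mathcal T_Y|$ such that every $c$ with a fraction $p'$ of its codewords in $A^*$ has $s(c)\ge p'-o(1)$.*

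*Proof.* (a) We have

$$\mathbb EH(\mu)=\log N_u+nH(Y|U)-o(n)-H(k\,|\,Y^n,\text{centers}).$$

The expected number of clouds containing $Y^n$ is at most $1+N_u2^{-nI(U;Y)+o(n)}=2^{o(n)}$. By Jensen's inequality, the last entropy is $o(n)$.

(b) The decoder looks for the unique $i$ such that $(\mathbf x_i,\mathbf u_k,\mathbf z)$ is jointly typical for some $k$. The true triple is typical with probability tending to one. By the packing lemma [18], a wrong $i$ with the true center is unlikely to pass if $R_x<I(X;Z|U)$. A wrong $i$ with another center is unlikely to pass if $R_x+I(U;Z)<I(X,U;Z)$, which is the same condition.

(c) Given the centers, let $A$ be the set of $\mathbf y\in\mathcal T_Y$ against which this decoder errs with probability at most $\sqrt{e_n}$, averaged over $C_X$. Then $\mathbb E\mu(A^c)\le\sqrt{e_n}$. Let $A^*$ be the largest such set over all choices of centers. Since

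$$H(\mu)\le1+\log|A^*|+\mu(A^c)\,n\log|\mathcal Y|,$$

part (a) gives the size bound. The decoder belonging to $A^*$ gives the bound on $s(c)$. ∎

Choose $p'\in(p,1)$. By continuity of $F(\cdot)$, the test channel can have $I(U;Y|Z)$ arbitrarily close to $F$. The first $\lceil p'M\rceil$ codewords of $C$ all fall in $A^*$ with probability at least $2^{-nM(p'I(U;Y|Z)+o(1))}$, and then $s(C)\ge p$ for large $n$. Letting $p'\downarrow p$ proves the lower bound on the probability.

### B. Converse

For a distribution $\mu$ on $\mathcal T_Y$, consider the following *auxiliary experiment*: $Y^n\sim\mu$, the input $X^n$ is i.i.d. $P_X$ and independent of $Y^n$, and $Z^n$ is the output of $W$. Put $J(\mu)=I(X^n;Z^n)/n$.

**Lemma 2.** *For every $\mu$ there is a test channel $U$ with $I(X;Z|U)=J(\mu)$ and the following property. If the channel $Y\to(X,Z)$ is a degraded version of a memoryless channel $Y\to V$, then*

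$$I(Y^n;V^n)\le n[I(U;Z)+I(Y;V|U)].\tag{3}$$

*In particular, $H(\mu)\le n[H(Y)-I(U;Y|Z)]$.*

*Proof.* Let $T$ be uniform on $\{1,\dots,n\}$, and let $Z_{-i}$ denote $Z^n$ with coordinate $i$ removed. Put $U=(T,X^{T-1},Z_{-T})$. Since $\mu$ is supported on $\mathcal T_Y$, the triple $(X_T,Y_T,Z_T)$ has law $P_XP_YW$, and $U$ is a test channel for it. The chain rule gives $H(X^n|Z^n)=nH(X|Z,U)$, so $J(\mu)=I(X;Z|U)$.

Generate $(X_i,Z_i)$ from $V_i$ through the degrading channel. Then

$$I(Y^n;V^n)=I(Y^n;Z^n)+I(Y^n;V^n|Z^n).$$

The first term is at most $nI(Y;Z)$. Moreover,

$$H(V_i|Z^n,V^{i-1})=H(V_i|Z^n,V^{i-1},X^{i-1})\le H(V_i|Z^n,X^{i-1}),$$

so the second term is at most $nI(Y;V|Z,U)$. These two bounds sum to the right side of (3). The last claim is the case $V=Y$. ∎

**Lemma 3 (containers).** *There are $\epsilon_n\to0$ and families $\mathcal A_n$ of subsets of $\mathcal T_Y$, with $\log|\mathcal A_n|\le2^{n(\rho+\epsilon_n)}=o(M)$, such that:*

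(a) *every code book $c$ has at least $(s(c)-\epsilon_n)M$ codewords in a single $A\in\mathcal A_n$;*

(b) *$J(\mu)\ge R_x-\epsilon_n$ whenever $\mu$ is supported on some $A\in\mathcal A_n$;*

(c) *$|A|\le2^{-n(F-\epsilon_n)}|\mathcal T_Y|$ for every $A\in\mathcal A_n$.*

*If $W$ is additive and $P_X$ is uniform, (a) holds with $\max_{c_X}s(c_X,c)$ in place of $s(c)$.*

The proof is in Appendix A. A union bound over the container, and over the set of messages whose codewords lie in it, gives

$$\Pr\{s(C)\ge p\}\le|\mathcal A_n|\,2^M\,2^{-n(F-\epsilon_n)(p-\epsilon_n)M}=2^{-nM(pF-o(1))}.$$

This completes the proof of Theorem 1. ∎

## IV. Proofs of Theorem 2 and Corollary 1

### A. The shape

The key fact is that a nearly largest subset of a container nearly fills some cloud, on the exponential scale.

**Lemma 4 (stability).** *Let $W$ be strictly positive. For every $\eta>0$ there are a finite set $\mathcal U$ and $\delta>0$ such that the following holds for large $n$. If $A'\subseteq A\in\mathcal A_n$ and $|A'|\ge2^{n(H(Y)-F-\delta)}$, then*

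$$|A'\cap\mathcal T_Q(\mathbf u)|\ge2^{n(H_Q(Y|U)-\eta)}$$

*for some $\eta$-optimal $Q$ and some $\mathbf u\in\mathcal U^n$.*

The proof is in Appendix B. Apply the lemma with $\eta/3$. From a container $A$, repeatedly remove the cloud that it provides, until fewer than $2^{n(H(Y)-F-\delta)}$ words remain. By Lemma 3(c), the number of $Q$-clouds removed is at most

$$|A|\,2^{-n(H_Q(Y|U)-\eta/3)}\le2^{n(I_Q(U;Y)-F+\eta/3+\epsilon_n)}\le2^{n(I_Q(U;Z)+\eta)}.$$

The removed clouds therefore form an $\eta$-superposition set $\Sigma_A$.

Suppose that a code book has at least $(p-o(1))M$ codewords in $A$, but fewer than $(p-\eta)M$ in $\Sigma_A$. Then at least $(\eta-o(1))M$ of them lie in $A\setminus\Sigma_A$, whose density in $\mathcal T_Y$ is at most $2^{-n(F+\delta-o(1))}$. Classify the messages according to whether their codewords lie in $A\cap\Sigma_A$, in $A\setminus\Sigma_A$, or outside $A$. The probability that $C$ is such a code book for some $A$ is then at most

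$$|\mathcal A_n|\,3^M\,2^{-nM(pF+\eta\delta-o(1))}.\tag{4}$$

By Lemma 3(a), this covers every code book with $s(c)\ge p$ that violates the conclusion of Theorem 2. Dividing by the probability in Theorem 1 proves the theorem with $\gamma=\eta\delta/2$. ∎

### B. Pairs

If $s(c)\ge p+t$ with $t>0$, then $\Pr\{s(C_X,c)\ge p\}\ge t$. So the lower bound on the probability in Theorem 1 passes to pairs at all rates.

Changing one codeword of $c_X$ changes the success probability of any fixed decoding rule by at most $1/M_x$. The same is then true of the optimal success probability. McDiarmid's inequality gives

$$\Pr\{|s(C_X,c)-s(c)|>1/n\}\le2e^{-2M_x/n^2},\tag{5}$$

and likewise for $\tilde s$. If $R_x>R_y$, this is eventually smaller than $2^{-anM}$ for every constant $a$. Outside this negligible event, $s(C_X,C)\ge p$ forces $(p-o(1))M$ codewords of $C$ into a container. In the additive case, Lemma 3 gives that conclusion directly. The converse of Theorem 1 and the bound (4) use nothing else. ∎

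## V. Discussions on expurgation and the second decoder

### A. How much expurgation is needed?

Let Y draw $2^{nR_0}$ independent uniform words from $\mathcal T_Y$, where $R_0\ge R_y$, and keep any $M$ of them. Let $s^*$ be the largest value of $s(c)$ that it can obtain.

**Theorem 3.** *Under (2), $s^*\to1$ in probability if $R_0>R_y+F$, and $s^*\to0$ in probability if $R_0<R_y+F$.*

The direct half is in essence the multicoding scheme of Kolte, Özgür and Permuter [19]. The converse shows that no selection rule improves on it.

*Proof.* In the first case, take $A^*$ from Lemma 1 with $I(U;Y|Z)<R_0-R_y$. The number of drawn words in $A^*$ is binomial, with mean exponentially larger than $M$. With probability tending to one, Y can keep $M$ of them.

In the second case, fix $p>0$ and put $m=\lceil pM/2\rceil$. For large $n$, the event $s^*\ge p$ requires some container to hold $m$ drawn words. This has probability at most

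$$|\mathcal A_n|\binom{2^{nR_0}}{m}2^{-n(F-\epsilon_n)m}\le|\mathcal A_n|\left(\frac{e\,2^{n(R_0-F+\epsilon_n)}}{m}\right)^m\le|\mathcal A_n|2^{-M}\to0.\qquad∎$$

### B. Both decoders

Say that Y *interferes weakly* if the channel $Y\to(X,Z)$ is a degraded version of $Y\to\tilde Z$, with $X\sim P_X$ in both. Put

$$\psi(U)=\min\Big\{I(Y;\tilde Z|X,U),\ I(Y;\tilde Z|U)+|I(X;\tilde Z|Y)-R_x|^+\Big\},$$

$$F_{xy}=\inf\{I(U;Y|Z):\ R_x\le I(X;Z|U),\ R_y\le I(U;Z)+\psi(U)\}.\tag{6}$$

**Theorem 4.** *Assume (2), that Y interferes weakly, and that some test channel satisfies both constraints in (6) strictly. For every $\gamma>0$, every sufficiently small $\epsilon>0$, and all large $n$,*

$$2^{-nM(F_{xy}+\gamma)}\le\Pr\{s(C)\ge1-\epsilon,\ \tilde s(C)\ge1-\epsilon\}\le2^{-nM(F_{xy}-\gamma)}.$$

*If $R_x>R_y$, the same holds for $s(C_X,C)$ and $\tilde s(C_X,C)$.*

*Proof.* Relax both constraints in (6) by a real number $\xi$. By mixing test channels, the resulting value is convex in $\xi$. It is finite near $0$ by strict feasibility, and so is continuous at $0$. Let $\mathcal G$ be the set of code books being counted.

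*Achievability.* Take a strictly feasible $U$ with $I(U;Y|Z)<F_{xy}+\gamma/2$. Draw centers as in Section III-A, and then a code book $C'$ of $M$ independent words from $\mu$. Decoder X succeeds by Lemma 1(b).

If $R_x\ge I(X;\tilde Z|Y)$, decoder Y looks for the unique message whose center and codeword are jointly typical with $\tilde{\mathbf z}$. A wrong message shares the true center with probability $1/N_u$. By the packing lemma, the error vanishes if

$$R_y<\min\{I(U;Z),I(U;\tilde Z)\}+I(Y;\tilde Z|U).$$

If $R_x<I(X;\tilde Z|Y)$, the decoder also requires joint typicality with some codeword of X. The conditions become

$$R_y<\min\{I(U;Z),I(U;\tilde Z|X)\}+I(Y;\tilde Z|X,U),$$
$$R_x+R_y<\min\{I(U;Z),I(U;\tilde Z)\}+I(X,Y;\tilde Z|U).$$

Weak interference gives $I(U;Z)\le I(U;\tilde Z)\le I(U;\tilde Z|X)$. In both cases, therefore, the conditions follow from $R_y<I(U;Z)+\psi(U)$. Hence $\Pr\{C'\in\mathcal G\}\to1$, and

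$$M\,\mathbb EH(\mu)\le H(C')\le\log|\mathcal G|+o(nM).$$

Lemma 1(a) gives the lower bound.

*Converse.* By Lemma 3(a), there are a container $A$ and a set $\mathcal G'\subseteq\mathcal G$ with $|\mathcal G'|\ge|\mathcal G|/|\mathcal A_n|$ whose members each have at least $(1-2\epsilon)M$ codewords in $A$. Let $Y^n$ be a uniform codeword of a uniform member of $\mathcal G'$, and let $\mu$ be its law. Subadditivity and concavity of entropy give $\log|\mathcal G'|\le MH(\mu)$. Conditioning on whether $Y^n\in A$ and using Lemma 3(b) gives

$$J(\mu)\ge(1-2\epsilon)R_x-o(1).$$

Let $X^n$ be the transmitted codeword of $C_X$. By Fano's inequality and data processing,

$$(1-\epsilon)nR_y-1\le I(Y^n;\tilde Z^n|C_X).$$

The right side is at most $I(Y^n;X^n,\tilde Z^n)$. It is also at most

$$I(X^n,Y^n;\tilde Z^n)-I(X^n;\tilde Z^n|Y^n,C_X).$$

The subtracted term is at least $n\min\{R_x,I(X;\tilde Z|Y)\}-o(n)$. To see this, split the messages of X into groups of any smaller rate. Given the group, $Y^n$ and $C_X$, typicality decoding recovers the message, and Fano's inequality applies.

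A uniform word of $\mathcal T_X$ can be coupled to an i.i.d. word so that they differ in $O(\sqrt n)$ places on average. The outputs can be coupled to agree wherever the inputs do. Passing to i.i.d. $X^n$ therefore changes $I(Y^n;X^n,\tilde Z^n)$ and $I(X^n,Y^n;\tilde Z^n)$ by $o(n)$. The latter then equals $I(Y^n;\tilde Z^n)+nI(X;\tilde Z|Y)$.

Apply Lemma 2 with $V=(X,\tilde Z)$ and with $V=\tilde Z$. Its test channel does not depend on $V$, and it satisfies both constraints in (6) up to $O(\epsilon)+o(1)$. By continuity, $H(\mu)\le n[H(Y)-F_{xy}+\gamma/2]$ for small $\epsilon$ and large $n$. This gives the upper bound. The claim for pairs follows from (5). ∎

### C. An example

Let $Z=X\oplus Y\oplus N$ with $N\sim\mathrm{Bernoulli}(\alpha)$ and $0<\alpha<1/2$. Let $\tilde Z=Y$, and take uniform binary compositions. Write $h$ for binary entropy and $*$ for binary convolution. Condition (2) reads $0<R_x<1-h(\alpha)<R_x+R_y$.

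Here $I(U;Z)=0$ for every test channel. Mrs. Gerber's lemma [18] states that $H(Y\oplus N|U)\ge h(\alpha*h^{-1}(H(Y|U)))$, with equality for a binary symmetric test channel. Hence

$$F=1-h(q),\qquad\text{where }h(\alpha*q)=1-R_x,\quad 0<q<\tfrac12 .$$

If $R_y<h(q)$, then $F_{xy}=F$. For instance, take $\alpha=q=0.11$, so that $R_x\approx0.287$, and take $R_y=0.25$. Then $F\approx1/2$: on the logarithmic scale, the number of good code books of Y is about the square root of the total.

In this example a single center attains the exponent, which is the "uniform" time-sharing of [1]. In general, confining a codeword to one cloud costs $I(U;Y)$ bits per symbol, and allowing many centers recovers $I(U;Z)$ of them.

## VI. Future directions

For non-additive channels with $R_x\le R_y$, we have not counted pairs. There the bound (5) is too weak, and the code book of X may also be atypical. The count for both decoders without weak interference remains open, as does the shape when $W$ has zeros. With two interferers, it would be interesting to know whether conditioning on success produces linear structure in place of clouds.

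## Appendix

### A. Proof of Lemma 3

Put $d=n^{2/3}$ and

$$P(\mathbf x,\mathbf z|\mathbf y)=P_X^n(\mathbf x)W^n(\mathbf z|\mathbf x,\mathbf y),\qquad b=2^{-nH(X,Z|Y)+d},\qquad K=2^{n(H(X)-R_x)}.$$

Let $\mathcal Z_0=\{\mathbf z:P_Z^n(\mathbf z)\ge2^{-nH(Z)-d}\}$, so that $|\mathcal Z_0|\le2^{nH(Z)+d}$. Call a triple *regular* if $P(\mathbf x,\mathbf z|\mathbf y)\le b$ and $\mathbf z\in\mathcal Z_0$.

For each $\mathbf y\in\mathcal T_Y$, Hoeffding's inequality bounds the $P(\cdot|\mathbf y)$-probability of an irregular triple by $e^{-\Omega(n^{1/3})}$. Conditioning on $\mathbf x\in\mathcal T_X$ costs only a polynomial factor.

For any list $S$ of words of $\mathcal T_Y$, define

$$\nu_S(\mathbf x,\mathbf z)=\frac1{|S|}\sum_{\mathbf y\in S}P(\mathbf x,\mathbf z|\mathbf y)\,1\{\text{regular}\},\qquad\nu_S(\mathbf z)=\sum_{\mathbf x}\nu_S(\mathbf x,\mathbf z).$$

*1) A set that accounts for correct decoding.* Fix $c$, and let

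$$B_0=\big\{(\mathbf x,\mathbf z):\ K\nu_c(\mathbf x,\mathbf z)\ge2^{-d}\big(\nu_c(\mathbf z)+2^{-nH(Z)-d}\big)\big\}.$$

Take any $c_X$ and any decoder $\phi$. On $\mathcal T_X$ we have $P_X^n=2^{-nH(X)}$. So the probability that $\phi$ is correct, the triple is regular, and $(\mathbf x,\mathbf z)\notin B_0$ equals

$$\sum_{\mathbf z\in\mathcal Z_0}K\nu_c(\mathbf x_{\phi(\mathbf z)},\mathbf z)\,1\{(\mathbf x_{\phi(\mathbf z)},\mathbf z)\notin B_0\}\le2\cdot2^{-d}.$$

Write $\Pr_c$ for the law of $(X^n,Z^n)$ when $X^n$ is uniform on $\mathcal T_X$ and $Y^n$ is a uniform codeword of $c$. Averaging over $C_X$ gives $s(c)\le\Pr_c(B_0)+o(1)$.

*2) A short list nearly determines this set.* Define

$$B(S)=\{(\mathbf x,\mathbf z):K\nu_S(\mathbf x,\mathbf z)>2^{-2d}\nu_S(\mathbf z)\}.$$

For each $\mathbf z$, at most $K2^{2d}$ words $\mathbf x$ have $(\mathbf x,\mathbf z)\in B(S)$.

Let $S$ consist of $L=\lceil2^{n\rho+4d}\rceil$ independent uniform samples from $c$, and fix $(\mathbf x,\mathbf z)\in B_0$. Then $\nu_S(\mathbf x,\mathbf z)$ has mean $\nu_c(\mathbf x,\mathbf z)\ge b\,2^{-n\rho-3d}$ and variance at most $b\,\nu_c(\mathbf x,\mathbf z)/L$. The inequalities of Chebyshev and Markov give

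$$\Pr\{\nu_S(\mathbf x,\mathbf z)\le\tfrac12\nu_c(\mathbf x,\mathbf z)\}\le4\cdot2^{-d},\qquad\Pr\{\nu_S(\mathbf z)>2^{d-1}\nu_c(\mathbf z)\}\le2\cdot2^{-d}.$$

Outside these two events, $(\mathbf x,\mathbf z)\in B(S)$. Hence some $S$ satisfies

$$s(c)\le\Pr\nolimits_c(B(S))+o(1).\tag{7}$$

*3) The containers.* Let $A(S)$ be the set of $\mathbf y\in\mathcal T_Y$ for which $B(S)$ has probability at least $1/n$ when $Y^n=\mathbf y$ and $X^n$ is uniform on $\mathcal T_X$. Put $\mathcal A_n=\{A(S):S\in\mathcal T_Y^L\}$. Then $\log|\mathcal A_n|\le Ln\log|\mathcal Y|$, and (7) gives (a).

In the additive case with uniform $P_X$, regularity depends only on $(\mathbf y,\mathbf z-\mathbf x)$, and membership in $B_0$ or $B(S)$ depends only on $\mathbf z-\mathbf x$. The probabilities of these events do not depend on the word sent by X. So (7), and hence (a), holds for every $c_X$.

For $\mathbf y\in A(S)$ we have $P(B(S)|\mathbf y)\ge n^{-1}(n+1)^{-|\mathcal X|}$. The blowing-up lemma [12] states that, under a product measure $P$, the Hamming distance to a set $B$ exceeds $t+\sqrt{(n/2)\ln(1/P(B))}$ with probability at most $e^{-2t^2/n}$. The $d$-neighborhood $B^+$ of $B(S)$ therefore satisfies $P(B^+|\mathbf y)=1-o(1)$.

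Hamming balls of radius $d$ have size $2^{o(n)}$, so each $\mathbf z$ is paired in $B^+$ with at most $K2^{o(n)}$ words $\mathbf x$. For every $\mu$ supported on $A(S)$, the auxiliary experiment thus has $H(X^n|Z^n)\le\log K+o(n)$. This is (b).

Finally, apply Lemma 2 to the uniform distribution on a nonempty $A(S)$. Part (b) and the continuity of $F(\cdot)$ give (c). ∎

### B. Proof of Lemma 4

By positivity, there is $\theta\in(0,1)$ with $P_{X|YZ}\ge\theta/|\mathcal X|$ and $P_{Z|Y}\ge\theta/|\mathcal Z|$ everywhere. Choose $\kappa>0$ so that

$$\frac{2\kappa}{\theta\eta}<\frac{\eta}{F+\eta}.\tag{8}$$

Let $\Phi(\pi)$ be the value of $H(Y|Z)$ when the channel $P_{Z|Y}$ has input law $\pi$. Choose $\beta>0$ so that $\Phi$ varies by at most $\kappa$ within any cube of side $\beta$. Let $\mathcal U$ be large enough to label the cells that meet the probability simplex in any translate of the grid of side $\beta$.

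If the lemma fails for this $\mathcal U$, there is a sequence of counterexamples with $n\to\infty$ and $\log|A'|\ge n[H(Y)-F-o(1)]$. Run the auxiliary experiment with $\mu$ uniform on $A'$. Since $I(Y^n;Z^n)\le nI(Y;Z)$,

$$H(Y^n|Z^n)\ge n[H(Y|Z)-F-o(1)].\tag{9}$$

*1) Revealing few coordinates is as informative as revealing most.* Let $\tau_1,\dots,\tau_n$ be uniform on $[0,1]$, and let $T$ be a uniform coordinate, all independent of each other and of the experiment. Let $Y^{[t]}$ be $Y^n$ with coordinate $j$ erased when $\tau_j\ge t$. Then $O_t=(T,Z_{-T},Y^{[t]}_{-T})$ is a test channel for $(X_T,Y_T,Z_T)$. Put

$$f(t)=I(O_t;Y_T|Z_T),\qquad g(t)=I(X_T;Z_T|O_t).$$

The function $f$ is nondecreasing, and $f(t)\ge F(g(t))$. The chain rule, taken in the order of the $\tau_j$, gives $H(Y^n|Z^n)=n[H(Y|Z)-\int_0^1f]$. By (9),

$$\int_0^1f\le F+o(1).\tag{10}$$

Given $(Y^n,Z^n)$, each $X_j$ can be generated independently as follows. With probability $\theta$ it is uniform, and otherwise it is drawn from a law depending on $(Y_j,Z_j)$. Given $Z^n$, revealing each $X_j$ with $j\ne i$ with probability $t$ is thus a degraded form of revealing each such $Y_j$ with probability $(1-\theta)t$. The same chain rule, applied to $H(X^n|Z^n)$, gives

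$$J(\mu)\le\int_0^1g((1-\theta)t)\,dt .$$

By Jensen's inequality and Lemma 3(b),

$$\frac1{1-\theta}\int_0^{1-\theta}f\ \ge\ F(J(\mu))\ \ge\ F-o(1).\tag{11}$$

Since $f$ is nondecreasing, (10) and (11) force its means on both $[0,1-\theta]$ and $[1-\theta,1]$ to tend to $F$. The value $f(1-\theta)$ lies between these means, so $\int_0^1|f-F|\to0$. Put $a=(\int_0^1|f-F|)^{1/2}+1/n$. Monotonicity now gives

$$a\to0,\qquad f(a)\to F,\qquad f(1-a)\to F.\tag{12}$$

*2) The center.* Let $\pi_i$ be the conditional law of $Y_i$ given $(Z_{-i},Y^{[1-a]}_{-i})$. Let $\pi_i'$ be its conditional law given $(Z_{-i},Y^{[a]}_{-i})$.

The difference $f(1-a)-f(a)$ is the expected divergence between the two posteriors of $Y_T$ when $Z_T$ is also given. These posteriors are proportional to $\pi_T(y)P_{Z|Y}(Z_T|y)$ and $\pi'_T(y)P_{Z|Y}(Z_T|y)$. Since $P_{Z|Y}$ is bounded below, removing this factor and renormalizing is a Lipschitz map. By (12) and Pinsker's inequality, $\mathbb E\|\pi_T-\pi_T'\|_1\to0$.

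A uniformly translated grid separates two points with probability at most their $\ell_1$ distance divided by $\beta$. We can therefore fix a translate, for each $n$, such that the cell labels $U_i,U_i'\in\mathcal U$ of $\pi_i,\pi_i'$ satisfy $\Pr\{U_T\ne U_T'\}\to0$. By Fano's inequality,

$$H(U^n|U'^n)=o(n).\tag{13}$$

Let $\bar Q$ be the law of $(U_T,Y_T)$. The conditional law of $Y_T$ given $U_T$ is an average of values of $\pi_T$ in one cell, so it lies in that cell. Since $H(Y_T|Z_T,O_{1-a})=\mathbb E\Phi(\pi_T)$,

$$I_{\bar Q}(U;Y|Z)\ge f(1-a)-\kappa=F-\kappa-o(1).\tag{14}$$

*3) The center is nearly determined by an output.* Let $\Lambda=\{j:\tau_j\ge1-a\}$. Once $Y_j$ is revealed, $Z_j$ carries no further information about the other coordinates. Hence $U^n$ is a function of $Y^{[1-a]}$ and $(Z_j)_{j\in\Lambda}$.

Form $\hat Z^n$ from $Z^n$ by replacing the coordinates in $\Lambda$ with fresh outputs of $P_{Z|Y}$. Given $(Y^n,U^n)$, the word $\hat Z^n$ has law $P^n_{Z|Y}(\cdot|Y^n)$. Also, $U'^n$ is a function of $(Z^n,Y^{[a]})$. By (13) and $a\to0$,

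$$H(U^n|\hat Z^n)\le H(Z^n|\hat Z^n)+H(Y^{[a]})+H(U^n|U'^n)=o(n).$$

Let $\hat Q$ be the joint type of $(U^n,Y^n)$, and put $\Omega=(U^n,\hat Q)$. Then $\Omega-Y^n-\hat Z^n$ is a Markov chain. There are polynomially many types, so $H(\Omega|\hat Z^n)=o(n)$. By (9),

$$H(Y^n|\hat Z^n,\Omega)\ge n[H(Y|Z)-F-o(1)].\tag{15}$$

*4) The cloud is nearly full.* Given $\Omega=\omega=(\mathbf u,Q)$, the law $\mu_\omega$ of $Y^n$ is supported on $A'\cap\mathcal T_Q(\mathbf u)$. Put $\lambda=\prod_iQ_{Y|U}(\cdot|u_i)$ and

$$\Delta(\omega)=D(\mu_\omega\|\lambda)=nH_Q(Y|U)-H(\mu_\omega).$$

After both measures pass through $P^n_{Z|Y}$, their divergence is $nH_Q(Z|U)-H(\hat Z^n|\omega)$.

This is at most $(1-\theta)\Delta(\omega)$. Indeed, $P_{Z|Y}$ is a degraded version of the erasure channel with erasure probability $\theta$. By Shearer's inequality, the unerased coordinates retain on average at least a fraction $1-\theta$ of $H(\mu_\omega)$. They retain exactly that fraction of the cross-entropy against the product measure $\lambda$. Data processing then gives the bound.

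Subtracting the two divergences, and using $H(\hat Z^n|Y^n,\omega)=nH(Z|Y)$, we obtain

$$\theta\Delta(\omega)\le nH_Q(Y|Z,U)-H(Y^n|\hat Z^n,\omega).$$

Average over $\omega$ and apply (15):

$$\frac\theta n\,\mathbb E\Delta+\mathbb E\,I_{\hat Q}(U;Y|Z)\le F+o(1).\tag{16}$$

Conditional entropy is concave in the joint law, and $\mathbb E\hat Q=\bar Q$. So (14) gives $\mathbb EI_{\hat Q}(U;Y|Z)\ge F-\kappa-o(1)$, and hence $\mathbb E\Delta\le n(\kappa+o(1))/\theta$. By Markov's inequality and (16),

$$\Pr\{\Delta>n\eta/2\}\le\frac{2\kappa}{\theta\eta}+o(1),\qquad\Pr\{I_{\hat Q}(U;Y|Z)>F+\eta\}\le\frac F{F+\eta}+o(1).$$

By (8), for large $n$ some $\omega=(\mathbf u,Q)$ avoids both events. For this $\omega$,

$$\log|A'\cap\mathcal T_Q(\mathbf u)|\ge H(\mu_\omega)\ge n[H_Q(Y|U)-\eta/2].$$

*5) The type is nearly optimal.* Run the auxiliary experiment with $\mu_\omega$. Nonnegativity of divergence gives $H(Z^n)\le nH_Q(Z|U)$. Data processing gives $H(X^n,Z^n)\ge nH_Q(X,Z|U)-\Delta(\omega)$. Since $\mu_\omega$ is supported on a container, Lemma 3(b) yields

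$$R_x-\epsilon_n\le J(\mu_\omega)\le I_Q(X;Z|U)+\eta/2 .$$

Thus $Q$ is $\eta$-optimal for large $n$, and $A'$ is not a counterexample. This contradiction proves the lemma. ∎
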